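# SCALE ABOUT THE QUANTILE: A SHORT PROOF OF THE LEVEL–DISPERSION DECOMPOSITION FOR SIMULATOR-TRAINED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal interval can take its shape from a simulator and its overall scale from a few real observations. The level–dispersion theorem of Anonymous (2026) justifies this procedure: it bounds the conditional coverage error at every input and locates the calibrated threshold near a quantile of the noise. We give a shorter, self-contained proof of the whole theorem. The main step replaces a random rescaling about zero by the same rescaling about the target quantile, at a cost that does not depend on the unknown threshold. This removes the population quantile, the derivative of the mixture distribution, and the localization arguments of the original proof. The constants are at least as good, and the log scale-ratio need not be bounded.

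## 1 INTRODUCTION

Split conformal prediction chooses the width of an interval from an order statistic of held-out scores (Papadopoulos et al., 2002; Lei et al., 2018). When the scores are residuals divided by a scale function learned in a simulator, two questions arise. The first concerns *coverage*: how far from $1-\alpha$ can the coverage be at a given input? The second concerns the *threshold*: how far is the calibrated scalar from its ideal value?

Theorem 2 of Anonymous (2026), the central result of their SUIT framework, answers both. Calibration absorbs a constant error in the log scale, and only the variation around that constant matters. The coverage bound follows quickly from Lipschitz continuity. Most of the original proof is spent on the threshold. It introduces a population quantile of a scale mixture, confines that quantile to an interval, bounds the derivative of the mixture there, and inverts the mixture twice.

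This paper shows that one algebraic identity can do that work. Our contributions:

(i) **A threshold bound by substitution** (Section 3). After the center of the rescaling is moved to the target quantile, all terms of the mixture deviate from $1-\alpha$ in the same direction. Averaging them gives the bound.

(ii) **The full theorem** (Section 4). Both coverage bounds and the threshold estimate hold on one event of probability at least $1-\beta$. The only concentration tool is a binomial tail bound, which we also prove.

(iii) **Fewer side conditions** (Section 4.3). The original threshold argument needs the dispersion to be small in supremum norm. Here it suffices that it be small in mean.

## 2 PROBLEM SETUP AND RELATED WORK

### 2.1 Problem Setup

We keep the notation of Anonymous (2026). The pair $(X,Y)$ has law $\mathbb P$ in the simulator and $\mathbb Q$ in the real environment. A predictor $h$ and a positive function $q$ are fixed. The residual, score and interval are

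$$R=|Y-h(X)|,\qquad V=R/q(X),\qquad C(x;s)=[\,h(x)\pm s\,q(x)\,].$$

Write $\mathrm{Cov}_{\rm real}(s\mid X=x)=\mathbb Q(V\le s\mid X=x)$ and $G(s)=\mathbb Q(V\le s)$.

Fix $\alpha,\beta\in(0,1)$. Given $n$ i.i.d. real scores, the calibrated threshold is the order statistic $\hat s=V_{(k)}$, where $k=\lceil(n+1)(1-\alpha)\rceil$ and $V_{(n+1)}=\infty$. The calibration errors are

$$\delta_n=\sqrt{\frac{\ln(2/\beta)}{2(n+1)}},\qquad \epsilon_n=\delta_n+\frac1{n+1}=\sqrt{\frac{\ln(2/\beta)}{2n}}+O(1/n).$$

### 2.2 Related Work

**Coverage given the calibration sample.** Vovk (2012) bounds $G(\hat s)$ by counting scores and applying the inequality of Hoeffding (1963). Duchi (2025) gives further proofs and a two-sided version. Concentration about $k/(n+1)$ also follows from the Beta bounds of Marchal & Arbel (2017). Our first step is Vovk's argument.

**Normalized scores and conditional coverage.** Dewolf et al. (2023) relate the conditional validity of normalized scores to pivotal quantities. Min et al. (2026) split conditional miscoverage into estimation, calibration and mismatch terms, averaging over the calibration sample. The theorem studied here and the Lipschitz argument for its coverage part are due to Anonymous (2026). Our second step is that argument, with two estimates merged into one.

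**Locating the threshold.** The usual method compares two distribution functions and then inverts one of them inside a window where it grows linearly. Examples are Lei et al. (2018, Theorem 3.1 of the arXiv version) and Isaev et al. (2026, Proposition 1). The growth condition is standard (Steinwart & Christmann, 2011), and Zhai et al. (2026) also truncate the threshold error at the edge of the window. We use both of these ideas. The perturbations in Lei et al. and Isaev et al. are additive, so their comparison error is uniform in the threshold. For a multiplicative perturbation, the direct Lipschitz bound grows with the very threshold one wants to locate. Our third step removes that dependence, and is the new part of the proof.

Table 1: Ingredients of the two proofs.

| Part | Anonymous (2026), Appendix G | This paper |
|---|---|---|
| Calibration | Beta law, Beta–binomial identity, two tail computations | One binomial tail and symmetry |
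| Coverage | Two Lipschitz estimates | One Lipschitz estimate |
| Threshold | Population quantile, sandwich bound, mixture derivative, two localized inversions | One substitution |
| Dispersion in the threshold estimate | Small in supremum norm | Small in mean |

## 3 THE ARGUMENT: SCALE ABOUT THE QUANTILE

### 3.1 Core decomposition

Let $F$ be the noise cdf and $u$ its $(1-\alpha)$-quantile. Calibration produces a number $t$ for which $\mathbb E F(tD)$ is close to $F(u)$, where $D>0$ is a random scale error. We want to conclude that $t$ is close to $u$. The obstacle is that $tD$ can fall on either side of $u$, so the deviations $F(tD)-F(u)$ can cancel. We therefore write

$$tD=\underbrace{u+(t-u)D}_{\text{on the same side of }u\text{ as }t}+\underbrace{u(D-1)}_{\text{free of }t}.\tag{1}$$

Dropping the last term has a cost bounded in terms of $u$ and $D$ alone, whatever the value of $t$. In what remains, nothing cancels.

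### 3.2 Three-step procedure

**Step 1: Calibration.** A binomial count shows that $\mathbb EF(tD)$ is within $\epsilon_n$ of $1-\alpha$.

**Step 2: Coverage.** Replacing $D$ by the scale error at $x$ turns this average into the coverage at $x$.

**Step 3: Threshold.** Replacing $tD$ by $u+(t-u)D$ turns it into a quantity that controls $|t-u|$.

## 4 THEORY: THE LEVEL–DISPERSION DECOMPOSITION

### 4.1 The scale model

The following are Assumptions 1, 2 and 5 of Anonymous (2026). The third is used only for the threshold.

**Assumption 1** (Multiplicative noise). In each environment $e\in\{\mathrm{sim},\mathrm{real}\}$, the residual is $R=\sigma_e(X)Z$, where $\sigma_e>0$ and $Z\ge0$ is independent of $X$.

**Assumption 2** (Common shape). The cdf $F$ of $Z$ is the same in both environments. It increases strictly on its support and has a density $f\le C_f$. Put $u=F^{-1}(1-\alpha)$.

**Assumption 3** (Growth at the quantile). For some $f_{\min},r>0$, we have $f\ge f_{\min}$ on $[u-r,u+r]$.

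We regard $F$ as a $C_f$-Lipschitz function on all of $\mathbb R$. Let $q=c\,\sigma_{\rm sim}$ with $c>0$, and let $\lambda=\log(\sigma_{\rm real}/\sigma_{\rm sim})$. For an arbitrary level $\bar\lambda\in\mathbb R$, define

$$\epsilon(x)=\lambda(x)-\bar\lambda,\qquad d(x)=e^{-\epsilon(x)},\qquad \tilde t=c\,\hat s\,e^{-\bar\lambda}.$$

Let $X'$ be a fresh real covariate, and put $D=d(X')$ and $m=\mathbb E|\epsilon(X')|$. Expectations are over $X'$, with the calibration sample held fixed. Since $V=e^{\lambda(X)}Z/c$ and $Z$ is independent of $X$,

$$\mathrm{Cov}_{\rm real}(\hat s\mid X=x)=F(\tilde t\,d(x)),\qquad G(\hat s)=\mathbb EF(\tilde tD).\tag{2}$$

### 4.2 Coverage and threshold on one event

**Theorem 1** (Level–dispersion decomposition). *Under Assumptions 1 and 2 with $q=c\,\sigma_{\rm sim}$, the following hold together with probability at least $1-\beta$ over the calibration sample.*

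(a) Coverage. *For every $x$,*

$$1-\alpha-\Delta(x)-\delta_n\ \le\ \mathrm{Cov}_{\rm real}(\hat s\mid X=x)\ \le\ 1-\alpha+\Delta(x)+\epsilon_n,\tag{3}$$

*where, with the convention $\infty\cdot0=0$,*

$$\Delta(x)=C_f\,\tilde t\,\Big(|e^{-\epsilon(x)}-1|+\mathbb E|e^{-\epsilon(X')}-1|\Big).$$

(b) Threshold. *If Assumption 3 also holds, then with $L=\min\{1+C_fu,\ C_fu\,e^{\|\epsilon\|_\infty}\}$,*

$$\min\{|\tilde t-u|,\ r\}\ \le\ B:=\frac{e^{m}\,(Lm+\epsilon_n)}{f_{\min}}.\tag{4}$$

*In particular, $|\tilde t-u|\le B$ whenever $B<r$. Hence $\tilde t=u\,\big(1+O(\mathbb E|\epsilon|+\epsilon_n)\big)$ and $C_f\tilde t=C_fu\,(1+o(1))$ as $\mathbb E|\epsilon|+\epsilon_n\to0$.*

*Proof sketch.* Apply the three steps of Section 3.2 to equation 2, with $t=\tilde t$. The complete proof is in Appendix B.

**Corollary 1** (Global scale shifts). *If $\sigma_{\rm real}=e^{\bar\lambda}\sigma_{\rm sim}$, then on the event of Theorem 1 the coverage at every $x$ lies in $[1-\alpha-\delta_n,\ 1-\alpha+\epsilon_n]$, whatever the value of $\bar\lambda$.*

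**Takeaway.** Sampling error enters only through the number $\mathbb EF(\tilde tD)$. Both conclusions come from changing the argument of $F$ in that expression.

### 4.3 Comparison with the original constants

Since $\delta_n\le\epsilon_n$, part (a) contains inequality (7) of Anonymous (2026) and its symmetric upper bound. It also retains the sharper lower-tail constant $\delta_n$ from their appendix.

For the threshold, put $E=\|\epsilon\|_\infty$. The original proof arrives at

$$|\tilde t-u|\le\frac{C_fu\,e^{2E}m+e^E\epsilon_n}{f_{\min}}.\tag{5}$$

It assumes $[ue^{-2E},ue^{2E}]\subseteq[u-r,u+r]$ and works with thresholds inside this window. For such thresholds the left side of equation 4 is $|\tilde t-u|$. Moreover, $B$ is at most the right side of equation 5, because $m\le E$ and $L\le C_fu\,e^E$. Theorem 1 therefore recovers the explicit constants. It also applies when $E=\infty$, for example to a Gaussian log scale-ratio with small variance.

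**Remark 1** (The truncation at $r$). Some truncation or sample-size condition is necessary, since $\tilde t=\infty$ when $k=n+1$. If constants may depend on $E<\infty$, then $\epsilon_n<f_{\min}r$ suffices, and the dispersion need not be small. Indeed, by equation 6 below,

$$F(\tilde te^{-E})\le\mathbb EF(\tilde tD)\le1-\alpha+\epsilon_n<F(u+r).$$

Thus $\tilde t<e^E(u+r)$, and equation 4 gives $|\tilde t-u|\le e^E(1+u/r)B$.

## 5 CONCLUSION

The level–dispersion theorem follows from a binomial tail bound and two substitutions in a Lipschitz function. Rescaling about the target quantile locates the threshold without differentiating or inverting the score distribution. It also shows that the mean absolute dispersion is enough to control the threshold.

## A AUXILIARY CONCENTRATION TOOL

We include the classical proof of the one tail bound we use.

**Lemma 1** (Hoeffding, 1963). *If $N\sim\mathrm{Bin}(n,p)$ and $a\ge0$, then $\Pr(N\ge np+a)\le e^{-2a^2/n}$.*

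*Proof.* Let $\psi(\theta)=\ln(1-p+pe^\theta)-p\theta$. Then $\psi(0)=\psi'(0)=0$ and $\psi''=w(1-w)\le1/4$, where $w=pe^\theta/(1-p+pe^\theta)$. So $\psi(\theta)\le\theta^2/8$. For $\theta\ge0$, Markov's inequality bounds the probability by $e^{-\theta a+n\theta^2/8}$. Take $\theta=4a/n$. □

## B PROOF OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* If $k=n+1$, the coverage is $1$ and $\alpha<1/(n+1)\le\epsilon_n$. This gives (a), and also (b) because $f_{\min}r\le F(u+r)-F(u)\le\alpha$. Assume from now on that $k\le n$.

*Step 1: calibration.* The cdf $G$ is a mixture of continuous cdfs, so it is continuous. Hence the variables $U_i=G(V_i)$ are i.i.d. uniform, and $G(\hat s)=U_{(k)}$.

Put $p=k/(n+1)-\delta_n$. The event $U_{(k)}<p$ is empty if $p\le0$. Otherwise it requires at least $k$ of the $U_i$ to fall below $p$. Since $k=(n+1)(p+\delta_n)\ge np+(n+1)\delta_n$, Lemma 1 bounds its probability by $e^{-2(n+1)\delta_n^2}=\beta/2$.

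Replacing $U_i$ by $1-U_i$ and $k$ by $n+1-k$ bounds the other tail. So $|U_{(k)}-k/(n+1)|\le\delta_n$ with probability at least $1-\beta$. On this event, equation 2 and the definition of $k$ give

$$-\delta_n\ \le\ \mathbb EF(\tilde tD)-(1-\alpha)\ \le\ \epsilon_n.\tag{6}$$

Fix any calibration sample for which equation 6 holds.

*Step 2: coverage.* For every $x$,

$$\big|F(\tilde t\,d(x))-\mathbb EF(\tilde tD)\big|\le C_f\,\tilde t\ \mathbb E|d(x)-D|\le\Delta(x).$$

With equations 2 and 6, this proves (a).

*Step 3: threshold.* Put $\xi=u+(\tilde t-u)D$ and $v=|\epsilon(X')|$. The point $\xi$ is at distance $|\tilde t-u|D$ from $u$, and $\min\{D,1\}\ge e^{-v}$. Assumption 3 therefore gives

$$|F(\xi)-F(u)|\ \ge\ f_{\min}\min\{|\tilde t-u|D,\ r\}\ \ge\ f_{\min}\,e^{-v}\min\{|\tilde t-u|,\ r\}.$$

Since $\xi$ always lies on the same side of $u$ as $\tilde t$, the difference $F(\xi)-F(u)$ has one sign. Averaging, and using Jensen's inequality $\mathbb Ee^{-v}\ge e^{-m}$, we get

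$$\big|\mathbb EF(\xi)-(1-\alpha)\big|\ \ge\ f_{\min}\,e^{-m}\min\{|\tilde t-u|,\ r\}.\tag{7}$$

On the other hand, by equation 1 the gap $g=|F(\xi)-F(\tilde tD)|$ satisfies

$$g\ \le\ C_fu\,|D-1|\ \le\ C_fu\,e^{v}v.$$

Because $g\le1$, it follows also that $g=ge^{-v}+g(1-e^{-v})\le(C_fu+1)v$. Thus $g\le Lv$, and by equation 6 the left side of equation 7 is at most $Lm+\epsilon_n$. This proves equation 4. The remaining claims in (b) follow because $L\le1+C_fu$. □

*Proof of Corollary 1.* Here $\epsilon\equiv0$, so $\Delta\equiv0$ in equation 3. □
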